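# The Coset Code Inner Bound for the 3-User Classical Quantum Broadcast Channel Needs Every Prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner bound of Gouiaa and Padakandla for the 3-user classical quantum broadcast channel (3-CQBC) is a union over three finite fields and seven further auxiliary alphabets, all of unrestricted size. We prove that no bound on the field sizes in terms of the channel alphabets exists. We exhibit channels with ten inputs, three qubit outputs and a cost level $t\le 1/2$. When their two direct links are weak enough relative to $t$, an explicit rate triple lies in the inner bound if and only if $1/t$ is an integer dividing the product of the three field sizes. This holds with arbitrary auxiliary alphabets, time sharing and closure, and also for classical channels. Hence no characteristic can be omitted, and no description with bounded auxiliary alphabets yields the same region. The triple is achievable for every integer $1/t$, so the bound is not tight at $t=1/210$. Admitting fields of prime power size, we also give one fixed channel that needs unbounded fields as its cost level varies. For $t=2^{-\ell}$, a corner of its capacity region is attained with a field of size $2/t$, and is attained only if the product of the field sizes is at least $1/(120t)$.

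## I. Introduction

A single-letter rate region becomes a finite-dimensional optimization problem once its auxiliary alphabets are bounded in terms of the channel alphabets. Such cardinality bounds are often routine and occasionally hard. For Marton's region [2], they were found three decades after the region itself [3]. Algebraic codes, in use since Körner and Marton [4], bring a parameter of a new kind: the finite field over which the code is built.

Consider a 3-CQBC, over which a transmitter (Tx) sends independent messages to three receivers (Rxs). Extending the classical work of Padakandla and Pradhan [5], Gouiaa and Padakandla [1] derive an inner bound $\alpha_{US}$ in which every Rx decodes a sum of coset codewords meant for the other two. The three sums live in three finite fields, which may be chosen freely.

How many of these fields have to be examined? Improving [1] to a finite-dimensional characterization requires an answer that depends only on the channel alphabets. We prove that there is none.

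- **Every prime is needed (Thm. 1).** Ex. 1 has ten inputs, qubit outputs, a link parameter $\epsilon$ and a cost level $t$. For $0<2\epsilon<t\le1/2$, a specific rate triple lies in the bound exactly when $1/t$ is an integer dividing the product of the field sizes. At $t=1/p$, fields of characteristic other than $p$ cannot even approach it, however large they are.
- **One channel needs unbounded fields (Thm. 2).** Ex. 2 is a fixed channel with forty inputs. At a sequence of cost levels, the bound attains a corner of its capacity region using extensions of the binary field. The least product of field sizes that suffices tends to infinity, and we determine it up to a constant factor.

There are two obstacles. First, the bound has thirteen auxiliary random variables, and the unstructured ones might imitate a missing field. We reduce it to three inequalities in which the whole coset layer appears as three group elements that sum to zero. Second, the bound is a closure over unbounded alphabets, so conditions for equality do not suffice. We use stability estimates that do not depend on any auxiliary alphabet.

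The closest earlier observation is due to Padakandla, Sahebi and Pradhan [6]. They use a ternary field on a binary interference channel, and note that the best field changes with the cost and the noise. To our knowledge, whether the field can be bounded had not been settled. Linear solvability of networks can depend on any prescribed characteristic [10], but those networks grow with the prime. Salek and Smith [9] show that the auxiliary alphabets in their stationary description of the two-receiver capacity region cannot be bounded. Their example is the Blackwell channel, whose region has another description with bounded alphabets. Cor. 1 excludes such a description for $\alpha_{US}$. Marton's two-receiver bound is now known to be suboptimal [8]. It does have cardinality bounds, so the limitation found here is of a different nature.

Several ingredients are borrowed. Bernard and Padakandla [7] use a BB84 link whose basis is set by the interference. Zhang and Yeung [11] observed that three pairwise independent variables, each a function of the other two, force an integrality condition. Prop. 2 is a version of the known stability of uniform distributions on subgroups [12], [13]. Our way of recording rates follows [14].

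Our results concern exact membership. They leave open whether bounded fields approximate $\alpha_{US}$ to a prescribed accuracy, and whether one fixed channel can need infinitely many *prime* fields.

**Organization:** Sec. II states the inner bound, and Sec. III presents the examples. Step I (Sec. IV) derives the inequalities common to both. Step II (Sec. V) proves Thm. 1, and Step III (Sec. VI) proves Thm. 2. The propositions are proved in the appendices.

## II. Preliminaries and Problem Statement

### A. Notation

Logarithms are binary, $h_b$ is the binary entropy and $[3]=\{1,2,3\}$. For a prime power $\upsilon$, $\mathcal F_\upsilon$ is the field of size $\upsilon$. We write $\upsilon=1$ for an unused field, whose variables are constant.

A 3-CQBC consists of states $\rho_x$ on $Y_1Y_2Y_3$, indexed by a finite set $\mathcal X$, and a cost function $\kappa$. A quadruple $(R_1,R_2,R_3,\tau)$ is *achievable* if the three rates can be approached with vanishing average error probability and limiting average cost at most $\tau$.

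For classical random variables, we often use
$$I(A;B|S)\le I(Z;Z'|S)+H(A|ZS)+H(B|Z'S).\tag{1}$$
We also use two consequences of the Hayashi–Nagaoka inequality [15].

**Fact 1.** (a) For a CQ channel from $Z$ to $Y$ and $R<I(Z;Y)$, a code of $2^{nR}$ pairwise independent codewords, each with law $p_Z^n$, can be decoded with expected error probability tending to zero. (b) The square-root measurement for unit vectors $\psi_1,\dots,\psi_M$ errs on $\psi_m$ with probability at most $4\sum_{m'\ne m}|\langle\psi_m|\psi_{m'}\rangle|^2$.

### B. The Inner Bound

Fix $\underline\upsilon=(\upsilon_1,\upsilon_2,\upsilon_3)$, and let $\{i,j,k\}=[3]$ in this subsection. A *test channel* is a joint distribution of the input $X$ and finite random variables
$$W,\qquad Q_{ij}=Q_{ji},\qquad U_{ij}\in\mathcal F_{\upsilon_j},\qquad V_j .$$
Put $U_j^\oplus=U_{ij}\oplus U_{kj}$. Let $\mathcal L$ be the list of the twelve variables $Q_{ij},U_{ij},V_j$. Rx $j$ decodes $W$ and the list
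$$\mathcal Z_j=\{Q_{ij},Q_{jk},U_{ji},U_{jk},U_j^\oplus,V_j\}.$$

The $W$-codebook has rate $\zeta\ge0$. Each $e\in\mathcal L$ has a codebook rate $\beta(e)$ and a message rate $r(e)\in[0,\beta(e)]$. Define
$$\sigma(U_{ij})=\log\upsilon_j-\beta(U_{ij}),\qquad \sigma(e)=H(e|W)-\beta(e)\ \text{ for the other } e\in\mathcal L,$$
$$\sigma(U_j^\oplus)=\min\{\sigma(U_{ij}),\sigma(U_{kj})\},\qquad r(U_j^\oplus)=0.$$
Extend $\sigma$ and $r$ additively to lists.

**Definition 1.** A quadruple $(R_1,R_2,R_3,\tau)$ lies in $\hat\alpha(\underline\upsilon)$ if there are a test channel with $\mathbb E\kappa(X)\le\tau$ and rates as above satisfying the following.

1. The rate $\zeta$ is split among the three Rxs, and each $r(Q_{ij})$ between Rxs $i$ and $j$. The rate $R_j$ equals $r(U_{ji})+r(U_{jk})+r(V_j)$ plus the shares of Rx $j$.
2. For every list $\mathcal A\subseteq\mathcal L\cup\{U_1^\oplus,U_2^\oplus,U_3^\oplus\}$ that contains no $U_j^\oplus$ together with one of its summands,
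$$\sigma(\mathcal A)+r(\mathcal A)\le H(\mathcal A|W).\tag{2}$$
The same holds with each $U_j^\oplus$ in the entropy replaced by $U_{ij}\oplus\theta_jU_{kj}$, for any $\theta_j\in\mathcal F_{\upsilon_j}$.
3. For every $j$ and every $\mathcal E\subseteq\mathcal Z_j$,
$$H(\mathcal E|W,\mathcal Z_j\setminus\mathcal E,Y_j)\le\sigma(\mathcal E),\tag{3}$$
$$\zeta+H(\mathcal Z_j|W)-I(W,\mathcal Z_j;Y_j)\le\sigma(\mathcal Z_j).\tag{4}$$

For a set $\Upsilon$ of triples, $\alpha(\Upsilon)$ is the closed convex hull of $\bigcup_{\underline\upsilon\in\Upsilon}\hat\alpha(\underline\upsilon)$. Taking all triples gives $\alpha_{US}$. Our problem is to determine how large $\Upsilon$ must be for $\alpha(\Upsilon)=\alpha_{US}$.

**Remark 1.** With $W$ and the $Q_{ij}$ constant, Def. 1 is [1, Thm. 3] with non-strict inequalities. In general it contains the region printed in [1, Thm. 4]. That version omits the $Q$-variables from the joint entropy in (2), omits a term $H(W)$ from the bounds involving $\zeta$, has more such bounds, and has more restrictive entropy terms for the $Q$-codebooks. Our exclusions are proved for the larger region, and our inclusions use constant $W$ and $Q_{ij}$. The theorems therefore hold for both versions.

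The notation of [1] takes $\upsilon$ prime, whereas [5] admits prime powers. Thm. 1 covers both conventions because $\Upsilon$ is arbitrary.

## III. Role of the Field in Communication over a 3-CQBC

From here on, $\{j,k\}=\{2,3\}$, and every statement is made for both orders. Both examples are built on
$$\Omega=\{(a_1,a_2,a_3)\in\{0,1\}^3: a_1+a_2+a_3\ne2\}.$$
On $\Omega$, $a_k=1$ forces $a_1=a_j$. For bits $b$ and $a$, let $\psi_{b,a}$ be the BB84 state encoding $b$ in basis $a$:
$$\psi_{b,0}=|b\rangle,\qquad\psi_{b,1}=(|0\rangle+(-1)^b|1\rangle)/\sqrt2 .$$
Let $\phi(x)=h_b\big((1-\sqrt{1-x})/2\big)$. This is the entropy of a qubit whose Bloch vector has squared length $1-x$.

**Example 1.** The input is $(b,a_1,a_2,a_3)\in\{0,1\}\times\Omega$, with cost $(a_2+a_3)/2$. Write $X_j=A_j$ and $Y_1=Y_0$, and fix $\epsilon\in(0,1)$.

*Commutative Case:* $Y_0=(F,\,b\oplus Fa_1)$ for an independent fair bit $F$. Rx $j$ sees $a_j$ with probability $\epsilon$ and an erasure otherwise. Put $C(q)=\epsilon h_b(q)$.

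*Non-Commuting Case:* $Y_0$ is in state $\psi_{b,a_1}$. Rx $j$ receives $|0\rangle$ if $a_j=0$, and $\sqrt{1-\epsilon^2}\,|0\rangle+\epsilon|1\rangle$ if $a_j=1$. Put $C(q)=\phi(4\epsilon^2q(1-q))$.

In both cases $C(q)=I(A_j;Y_j)$ when $\Pr(A_j=1)=q$. The quadruple of interest is
$$\underline R_t=(1-C(t),\,C(t),\,C(t),\,t).$$

Why should the field matter here? Rx 1 needs the basis $a_1$ to read $b$, and that basis is constrained by the signals of Rxs 2 and 3. Suppose these signals indicate whether two group elements $P_2,P_3$ lie in a subgroup $\Lambda$. It is impossible for exactly two of $P_2$, $P_3$ and $P_2+P_3$ to lie in $\Lambda$. So $a_1$ may indicate whether the sum lies in $\Lambda$, and Rx 1 pays for decoding one codeword instead of two. The signals then have density equal to the reciprocal of the index of $\Lambda$. Thm. 1 shows that this divisibility constraint binds every test channel.

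**Example 2.** The input is $(b,a_1,a_2,a_3,d_2,d_3)\in\{0,1\}\times\Omega\times\{0,1\}^2$, with cost $1-(a_2+a_3)/2$. Write $X_j=(A_j,D_j)$.

Rx 1 receives $Y_1=(Y_0,D)$, where $Y_0$ is in state $\psi_{b,a_1}$ and $D=d_2\oplus d_3$ is a classical bit. Rx $j$ receives the pure qubit state with Bloch vector
$$(0,\,0,\,(-1)^{d_j})\ \text{ if }a_j=0,\qquad \tfrac1{\sqrt2}\,(1,\,0,\,(-1)^{d_j})\ \text{ if }a_j=1 .$$
Here we put $C(q)=\phi(1-q^2/2)$ and
$$\underline R_t=(1,\,C(t),\,C(t),\,1-t).$$

This channel has no parameter. Rx 1 can now decode the sum from $D$ at no loss of rate.

**Proposition 1.** *In both examples $C$ is strictly concave. Let $Z$ be a classical variable jointly distributed with the input, and let $S$ be a function of $Z$. Then*
$$I(Z;Y_0|S)\le1-\tfrac12H(A_1|Z),\tag{5}$$
$$I(Z;Y_j|S)\le\mathbb E\,C\big(\Pr(A_j=1|S)\big)-\gamma H(X_j|Z),\tag{6}$$
*with $\gamma=\epsilon^2$ in Ex. 1 and $\gamma=1/16$ in Ex. 2. In Ex. 1, $C$ is symmetric about $1/2$ and*
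$$C(q)\le\epsilon h_b(q).\tag{7}$$
*In Ex. 2, $C$ is decreasing, $1-q^2/2\le C(q)\le1-q^2/4$, and*
$$\tfrac1{16}H(X_j|Z)\le H(Y_j|Z)\le H(X_j|Z)-\tfrac1{16}H(A_j|Z).\tag{8}$$

*Proof.* See Appendix A. ∎

## IV. Step I: Inequalities That Hold for Every Choice of Fields

Let $G$ be the additive group $\mathcal F_{\upsilon_1}\times\mathcal F_{\upsilon_2}\times\mathcal F_{\upsilon_3}$. Collect the coset variables decoded by each Rx as
$$P_1=(-U_1^\oplus,U_{12},U_{13}),\quad P_2=(U_{21},-U_2^\oplus,U_{23}),\quad P_3=(U_{31},U_{32},-U_3^\oplus).$$
Then $P_1+P_2+P_3=0$. For $i\in[3]$, let $K_i$ consist of $W$ and the two $Q$-variables decoded by Rx $i$. Put
$$K_0=(W,Q_{23}),\qquad K=(W,Q_{12},Q_{23},Q_{31}),$$
$$T_i=(K_i,P_i),\qquad Z_i=(T_i,V_i),\qquad I_i=I(Z_i;Y_i).$$
Each of $T_1,T_2,T_3$ is a function of the other two.

**Lemma 1.** *For any 3-CQBC, every point of the convex hull of $\bigcup_{\underline\upsilon\in\Upsilon}\hat\alpha(\underline\upsilon)$ admits a test channel, in which $\underline\upsilon\in\Upsilon$ may depend on $W$, with $\mathbb E\kappa(X)\le\tau$ and*
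$$R_2+R_3\le I_k+I(Z_j;Y_j|K_0)-I(Z_2;Z_3|K_0),\tag{9}$$
$$R_1+R_2+R_3\le I_2+I_3+I(Z_1;Y_1|T_1)-I(Z_1;Z_2Z_3|T_1),\tag{10}$$
$$\begin{aligned}R_1+2R_2+2R_3\le{}& I_1+I_2+I_3+I(Z_k;Y_k|K_k)+I(Z_j;Y_j|T_j)\\&-I(Z_1;Z_k|K_k)-I(Z_j;Z_1Z_k|T_j).\end{aligned}\tag{11}$$

*Proof.* First take a point of one $\hat\alpha(\underline\upsilon)$, and let $\{a,b,c\}=[3]$. The list $\mathcal Z_a\cup\mathcal Z_b$ arises from $\mathcal L\setminus\{V_c\}$ by exchanging $U_{ca},U_{cb}$ for $U_a^\oplus,U_b^\oplus$. This preserves the joint entropy and does not increase $\sigma$. Applying (2) to $\mathcal L\setminus\{V_1\}$ and to $\mathcal L$ therefore gives
$$R_2+R_3-\zeta+\sigma(\mathcal Z_2\cup\mathcal Z_3)\le H(Z_2Z_3|W),\tag{12}$$
$$R_1+R_2+R_3-\zeta+\sigma(\mathcal Z_a\cup\mathcal Z_b)+\sigma(V_c)\le H(Z_1Z_2Z_3|W).\tag{13}$$
For a subtuple $S$ of $Z_i$ containing $W$, (3) and (4) read
$$\sigma(\mathcal Z_i\setminus S)\ge H(Z_i|S)-I(Z_i;Y_i|S),\qquad\sigma(\mathcal Z_i)\ge\zeta+H(Z_i|W)-I_i.\tag{14}$$

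To obtain (9), write $\sigma(\mathcal Z_2\cup\mathcal Z_3)=\sigma(\mathcal Z_k)+\sigma(\mathcal Z_j\setminus K_0)$ in (12), apply (14), and use
$$H(Z_2Z_3|W)=H(Z_k|W)+H(Z_j|K_0)-I(Z_2;Z_3|K_0).$$

To obtain (10), do the same in (13) with $c=1$. Bound $\sigma(V_1)$ by (14) with $S=T_1$, and use $H(Z_1|Z_2Z_3)=H(Z_1|T_1)-I(Z_1;Z_2Z_3|T_1)$. Finally, the right side of (9) is at most $I_2+I_3$.

For (11), write instead $\sigma(\mathcal Z_2\cup\mathcal Z_3)=\sigma(\mathcal Z_2)+\sigma(\mathcal Z_3)-\sigma(Q_{23})$. Submodularity gives $H(Z_2Z_3|W)\le H(Z_2|W)+H(Z_3|W)-H(Q_{23}|W)$. With (12), (14) and $\zeta\ge0$, this yields
$$R_2+R_3+H(Q_{23}|W)-\sigma(Q_{23})\le I_2+I_3.\tag{15}$$
Next take $c=j$ in (13). Its $\sigma$-terms equal
$$\sigma(\mathcal Z_1)+\sigma(Q_{23})+\sigma(\mathcal Z_k\setminus K_k)+\sigma(\mathcal Z_j\setminus T_j).$$
By the chain rule, its right side is at most
$$H(Z_1|W)+H(Q_{23}|W)+H(Z_k|K_k)-I(Z_1;Z_k|K_k)+H(Z_j|T_j)-I(Z_j;Z_1Z_k|T_j).$$
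Apply (14) three times and add (15). The terms in $Q_{23}$ cancel, leaving (11).

For a convex combination, adjoin the index of the component to $W$. Each conditional mutual information becomes the average of its values, and each $I_i$ is at least the average of its values. ∎

Suppose now that $\underline R_t\in\alpha(\Upsilon)$ in either example. Lemma 1 supplies a sequence of test channels whose quadruples converge to $\underline R_t$. All limits and $o(1)$ terms below refer to this sequence, with the channel and $t$ fixed. Let $L$ be the tangent to $C$ at $t$, and put $q_j=\Pr(A_j=1|K_j)$.

**Lemma 2.** *For $0<t\le1/2$, the following hold along the sequence.*

*(a) $\Pr(A_j=1)\to t$, $I_j\to C(t)$ and $H(X_j|Z_j)\to0$.*

*(b) $I(Z_2X_2;Z_3X_3|K_0)\to0$ and $\mathbb E\,|\Pr(A_j=1|K)-q_j|\to0$.*

*(c) If $S$ is a function of $(Z_j,X_j)$, then $I(A_j;A_1A_k|S)\ge tH(A_j|S)-o(1)$.*

*Proof.* Let $t_j=\Pr(A_j=1)$. By (9) and (6),
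$$2C(t)-o(1)\le C(t_k)+\mathbb E\,C\big(\Pr(A_j=1|K_0)\big)-\gamma H(X_2|Z_2)-\gamma H(X_3|Z_3)-I(Z_2;Z_3|K_0).$$
In each example, the cost constraint and the sign of the slope of $L$ give $L(t_2)+L(t_3)\le2C(t)+o(1)$. Since $C\le L$, the three subtracted terms tend to zero, and so does $\mathbb E\,(L-C)(\Pr(A_j=1|K_0))$. The continuous function $L-C$ vanishes only at $t$. Hence $\Pr(A_j=1|K_0)\to t$ in probability. Together with $I_j\le C(t_j)$ and $I_2+I_3\ge R_2+R_3$, this proves (a).

The first limit in (b) follows from (1). It bounds $I(A_j;K|K_j)=I(A_j;Q_{1k}|K_j)$, so Pinsker's inequality gives the second.

By (b) and Pinsker's inequality, $\Pr(A_k=1|Z_j,X_j)\to t$ in mean square. Put $\eta=-\log p(A_j|S)$. As $A_j$ is binary, $\mathbb E\eta^2\le3$. Predict $A_j$ by $A_1$ when $A_k=1$, and by the law $p(\cdot|S)$ otherwise. Conditional entropy is at most the expected logarithmic loss of any predictor, so
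$$H(A_j|A_1A_kS)\le\mathbb E\big[\eta\Pr(A_k=0|Z_j,X_j)\big]=(1-t)H(A_j|S)+o(1),$$
where the last step uses Cauchy–Schwarz. This proves (c). ∎

## V. Step II: Every Prime Is Needed on Fixed Alphabets

**Theorem 1.** *Consider either case of Ex. 1 with $0<2\epsilon<t\le1/2$. Let $\Upsilon$ be any set of triples, finite or infinite. Then $\underline R_t\in\alpha(\Upsilon)$ if and only if $1/t$ is an integer that divides $\upsilon_1\upsilon_2\upsilon_3$ for some $\underline\upsilon\in\Upsilon$.*

The proof uses the following estimate, whose constants do not depend on the group. Distances between laws are in total variation.

**Proposition 2.** *Let $P_1,P_2,P_3$ take values in a finite abelian group and sum to zero. Suppose the law of each pair is within $\delta<1/72$ of the product of its marginals. Then the law of $P_2$ is within $36\delta$ of the uniform law on a coset of a subgroup.*

*Proof.* See Appendix B. ∎

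*Proof of Thm. 1.*

**Sufficiency.** The abelian group $G$ has a subgroup $\Lambda$ of index $1/t$. Take $W$ and the $Q$-variables constant, with zero rates. Let the six $U$-variables and the input bit $B$ be independent and uniform. Set $A_i=\mathbb 1\{P_i\in\Lambda\}$ for $i\in[3]$. Then $(A_1,A_2,A_3)\in\Omega$ and the cost is $t$.

Let superscripts select coordinates of $G$, and define $c_i=I(P_2^{i};Y_2|P_2^{1},\dots,P_2^{i-1})$. Then $c_i\le\log\upsilon_i$ and $c_1+c_2+c_3=C(t)$. The coordinates of $P_j$ are independent, so
$$\sum_{i\in\mathcal S}c_i\le I(P_j^{\mathcal S};Y_j|P_j^{[3]\setminus\mathcal S})\qquad\text{for all }\mathcal S\subseteq[3].\tag{16}$$

The same inequality holds for $P_1$, with $(Y_1,B)$ as the output. Indeed, given $B$, the link from $A_1$ to $Y_1$ can be degraded to the link from $A_2$ to $Y_2$. In the commutative case it erases with probability $1/2\le1-\epsilon$. In the non-commuting case its two pure states have overlap $1/\sqrt2\le\sqrt{1-\epsilon^2}$.

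Choose the remaining variables and the rates as follows.

| Variable | $\beta$ | $r$ | $\sigma$ |
|---|---|---|---|
| $U_{ji}$, with $j\in\{2,3\}$ and $i\ne j$ | $c_i$ | $c_i$ | $\log\upsilon_i-c_i$ |
| $U_{1j}$ | $c_j$ | $0$ | $\log\upsilon_j-c_j$ |
| $V_j=U_j^\oplus$ | $\log\upsilon_j$ | $c_j$ | $0$ |
| $V_1=B$ | $1-C(t)$ | $1-C(t)$ | $C(t)$ |

The resulting quadruple is $\underline R_t$.

By independence, (2) can be checked separately for $B$ and for each field. It holds for single variables, which are all uniform, and hence for independent pairs. The only other lists are $\{U_{1j},U_{kj},V_j\}$ and $\{U_j^\oplus,V_j\}$. For these, $\sigma+r$ equals $2\log\upsilon_j$ and $\log\upsilon_j$ respectively, so (2) holds for every $\theta_j$.

For (3), let $\mathcal S$ index the coordinates of the group element that lie in $\mathcal E$. At Rxs 2 and 3, (3) follows from (16), since $V_j$ is a function of $P_j$. At Rx 1 it follows in the same way if $V_1\notin\mathcal E$. If $V_1\in\mathcal E$, then $I(B,P_1^{\mathcal S};Y_1|P_1^{[3]\setminus\mathcal S})=1$, and (3) reduces to $\sum_{i\in\mathcal S}c_i\le C(t)$. Finally, (4) is a case of (3) because $W$ is constant and $\zeta=0$.

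**Necessity.** Take the sequence of test channels from Sec. IV.

*1) The signal $A_j$ is nearly a function of $T_j$.* The left side of (11) tends to $1+3C(t)$. On the right, use Lemma 2(a), bound $I_1$ by (5), and use (6) and (7) in the forms
$$I(Z_k;Y_k|K_k)\le C(t)-\mathbb E\,(L-C)(q_k)+o(1),\qquad I(Z_j;Y_j|T_j)\le\epsilon H(A_j|T_j).$$
This gives
$$\tfrac12H(A_1|Z_1)+I(Z_j;Z_1Z_k|T_j)+I(Z_1;Z_k|K_k)+\mathbb E\,(L-C)(q_k)\le\epsilon H(A_j|T_j)+o(1).\tag{17}$$
By Lemma 2(c), then (1) with Lemma 2(a), and then (17),
$$tH(A_j|T_j)\le I(Z_j;Z_1Z_k|T_j)+H(A_1|Z_1)+o(1)\le2\epsilon H(A_j|T_j)+o(1).$$
Since $2\epsilon<t$, we get $H(A_j|T_j)\to0$. Every term on the left of (17) therefore tends to zero. In particular, $q_2$ and $q_3$ tend to $t$ in probability.

*2) Removing the unstructured variables.* The tuple $K$ consists of $K_j$ and a component of $Z_1$. It also consists of $K_0$, a component of $Z_2$ and a component of $Z_3$. Thus
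$$I(P_1A_1;P_j|K)\le I(Z_1;Z_j|K_j)+H(A_1|Z_1)\to0,\qquad I(P_2;P_3|K)\le I(Z_2;Z_3|K_0)\to0.$$
Moreover $H(A_j|P_jK)\to0$, and $\mathbb E\,|\Pr(A_j=1|K)-t|\to0$ by Lemma 2(b).

All these quantities are nonnegative averages over $K$. For each test channel, fix a value of $K$ at which their sum is at most its average, and condition on it. This also fixes the group $G$.

By Pinsker's inequality, each pair among $P_1,P_2,P_3$ is now within $o(1)$ of being independent. There are maps $f_j:G\to\{0,1\}$ with $\Pr(A_j\ne f_j(P_j))\to0$. Also,
$$I(A_1;P_2P_3|P_1)=I(A_1;P_2|P_1)\to0 .$$
So resampling $A_1$ from its law given $P_1$ changes the law of $(A_1,P_1,P_2,P_3)$ by $o(1)$. Fixing the randomness of this resampling gives a map $f_1:G\to\{0,1\}$ such that
$$\Pr\big((f_1(P_1),f_2(P_2),f_3(P_3))\notin\Omega\big)\to0 .$$

*3) Two nested subgroups.* Let $E_i=\{f_i(P_i)=1\}$ and $E=E_1\cap E_2\cap E_3$. The intersection of any two of the $E_i$ differs from $E$ by an event of probability $o(1)$. In particular, $\Pr(E)\to t^2>0$.

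Conditioning a product law on a product event leaves a product law. Hence each pair among $P_1,P_2,P_3$ is within $o(1)$ of being independent *also after conditioning on $E$*.

Apply Prop. 2 before and after this conditioning. The law of $P_2$ is within $o(1)$ of uniform on a coset $\Delta$ of a subgroup $\Lambda$. Its law given $E$, and hence its law given $E_2$, is within $o(1)$ of uniform on a coset $\Delta'$ of a subgroup $\Lambda'$.

Put $\Gamma=\Delta\cap f_2^{-1}(1)$. Then $|\Gamma|/|\Delta|\to t$, and the uniform laws on $\Gamma$ and $\Delta'$ are within $o(1)$ of each other. Equivalently,
$$|\Gamma\cap\Delta'|\,/\max\{|\Gamma|,|\Delta'|\}\to1 .$$
Eventually more than half of $\Delta'$ lies in $\Delta$. Since $\Delta\cap\Delta'$ is a coset of $\Lambda\cap\Lambda'$, this forces $\Lambda'\subseteq\Lambda$. The integers $|\Lambda|/|\Lambda'|$ converge to $1/t$, so they eventually equal $1/t$. Each divides the corresponding $|G|=\upsilon_1\upsilon_2\upsilon_3$. ∎

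**Proposition 3.** *In either case of Ex. 1, $\underline R_t$ is achievable whenever $1/t\ge2$ is an integer.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *The following hold among 3-CQBCs with ten inputs, qubit outputs and a cost function.*

*(a) For every prime $p$, there is a channel for which deleting all fields of characteristic $p$ strictly shrinks $\alpha_{US}$.*

*(b) There is a channel for which $\alpha_{US}$ omits an achievable quadruple.*

*(c) No first-order formula over $(\mathbb R,+,\times,<,\exp)$, in the channel parameters and $(R_1,R_2,R_3,\tau)$, describes $\alpha_{US}$ for all these channels.*

*Proof.* Use the non-commuting case of Ex. 1 with $\epsilon=t/4$. For (a), take $t=1/p$. For (b), take $t=1/210$ and use Prop. 3. No product of three prime powers is divisible by $210=2\cdot3\cdot5\cdot7$.

For (c), such a formula would define the set of $t\in(0,1/2]$ with $\underline R_t\in\alpha_{US}$. By Thm. 1, this set is infinite and contains no interval. By Wilkie's theorem [18], every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals. ∎

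Part (c) rules out any rewriting of $\alpha_{US}$ by finitely many entropy inequalities in classical or quantum auxiliaries of bounded dimension, followed by convex closure. For another use of such definability theorems in capacity problems, see [19].

## VI. Step III: A Single Channel That Needs Unbounded Fields

In Step II the links weaken as the prime grows, and we did not show that $1-C(t)$ is the best rate for Rx 1 among all codes. Ex. 2 has neither limitation.

**Theorem 2.** *Consider Ex. 2 and $0<t\le1/2$.*

*(a) Every achievable $(R_1,R_2,R_3,1-t)$ satisfies $R_2+R_3\le2C(t)$. If equality holds, then $R_1\le1$.*

*(b) If $t=2^{-\ell}$ for an integer $\ell$, then $\underline R_t$ is achievable and lies in $\hat\alpha(2/t,1,1)$.*

*(c) If $\underline R_t\in\alpha(\Upsilon)$, then some triple in $\Upsilon$ has $\upsilon_1\upsilon_2\upsilon_3\ge1/(120t)$.*

Thus, on this one channel, any cap on the field sizes removes infinitely many boundary points of the capacity region that $\alpha_{US}$ attains.

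*Proof of (a).* Consider reliable codes of length $n$ with messages $M_1,M_2,M_3$. The chain rule, data processing and (8) give
$$H(Y_j^n|M_j)\ge\sum_{i=1}^nH(Y_{j,i}|M_j,X_j^{i-1})\ge\tfrac1{16}H(X_j^n|M_j).$$
Each output qubit of Rx $j$ has entropy at most $C(\Pr(A_{j,i}=1))$. Since $C$ is concave and decreasing, the cost constraint gives $H(Y_2^n)+H(Y_3^n)\le2nC(t)+o(n)$.

Put $\xi=H(X_2^n|M_2)+H(X_3^n|M_3)$. Fano's inequality and the Holevo bound give
$$n(R_2+R_3)\le2nC(t)-\xi/16+o(n),$$
$$nR_1\le I(M_1;Y_0^nD^n|M_2M_3)+o(n)\le n+\xi+o(n).$$
Both claims follow.

*Proof of (b).* Identify the additive group of $\mathcal F_{2^{\ell+1}}$ with $\{0,1\}^{\ell+1}$. Let $U_{21}$, $U_{31}$ and $V_1=B$ be independent and uniform, and let the other auxiliaries be constant. Let $D_j$ be the first bit of $P_j$. For $i\in[3]$, let $A_i=1$ exactly when the last $\ell$ bits of $P_i$ vanish. Take $\beta=r=C(t)$ for $U_{21}$ and $U_{31}$, and $\beta=r=1$ for $V_1$.

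Independence and uniformity give (2). The bit $D$ is the first bit of $P_1$. Hence
$$I(P_j;Y_j)=C(t),\qquad I(P_1;D)=1\ge C(t),\qquad H(B|P_1Y_1)=0,$$
and these give (3) and (4).

For achievability, give Rxs 2 and 3 independent uniform shifts of one random linear code of rate just below $C(t)$. By Fact 1(a), each decodes its codeword, and Rx 1 decodes the sum from $D^n$. Rx 1 then knows every basis and reads $n$ uncoded bits from $Y_0^n$. The cost concentrates at $1-t$.

*Proof of (c).* We may assume that $N=\max_{\underline\upsilon\in\Upsilon}\upsilon_1\upsilon_2\upsilon_3$ is finite. Take the sequence of test channels from Sec. IV.

*1) The signal $A_j$ is nearly a function of $(T_j,D_j)$.* Let $M=(Z_2,X_2,Z_3,X_3)$, which determines $D$. By (5) and Lemma 2(a),
$$I(Z_1;Y_1|T_1)\le I(Z_1;D|T_1)+1-\tfrac12H(A_1|Z_1D),$$
$$I(Z_1;Z_2Z_3|T_1)\ge I(Z_1;D|T_1)+I(Z_1;M|T_1D)-o(1).$$
Substituting in (10) shows that $H(A_1|Z_1D)$ and $I(Z_1;M|T_1D)$ tend to zero. By (1), $I(A_1;M|T_1D)\to0$.

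Let $S=(T_j,D_j)$. The tuple $(S,Z_k,X_k)$ is a function of $M$ and determines $(T_1,D)$. Hence
$$\begin{aligned}I(A_j;A_1A_k|S)&\le I(A_j;Z_kX_k|S)+I(A_j;A_1|SZ_kX_k)\\&\le I(Z_2X_2;Z_3X_3|K_0)+I(A_1;M|T_1D)\to0.\end{aligned}$$
Lemma 2(c) now gives $H(A_j|T_jD_j)\to0$.

*2) The total slack is at most $t^2$.* By part 1, Prop. 1 and (1),
$$\begin{aligned}I_1&\le2-H(D|Z_1),\\ I(Z_k;Y_k|K_k)&\le1-\tfrac14\mathbb Eq_k^2,\\ I(Z_j;Y_j|T_j)&\le H(D_j|T_j)-\tfrac1{16}H(A_j|T_j)+o(1),\\ H(D_j|T_j)=I(D_j;DD_k|T_j)&\le I(Z_j;Z_1Z_k|T_j)+H(D|Z_1)+o(1).\end{aligned}$$
Insert these in (11), whose left side tends to $1+4C(t)$. We obtain
$$\tfrac14\mathbb Eq_k^2+\tfrac1{16}H(A_j|T_j)+I(Z_1;Z_k|K_k)\le2(1-C(t))+o(1)\le t^2+o(1).$$
Let $q=\Pr(A_2=1|K)$. Using both orders of $j,k$, and Lemma 2(b), we conclude that
$$\mathbb Eq^2\le4t^2+o(1),\qquad H(A_2|P_2K)\le16t^2+o(1),\qquad I(P_1;P_j|K)\le t^2+o(1).\tag{18}$$

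*3) The variable $P_2$ has little mass on small atoms.* For laws $p$ and $p'$, the relative entropy satisfies $D(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$. Since $(1-2^{-1/2})^2>1/12$, the event $|\log(p/p')|>1$ has $p$-probability at most $12D(p\|p')$.

Let $\pi_i=p(P_i|K)$ be the conditional probability of the realized value of $P_i$. Let $\pi$ be that of the realized triple. Any two of the $P_i$ determine the third, so $\pi$ is also the conditional probability of each realized pair.

By (18), outside an event of probability $24t^2+o(1)$, both $\pi/(\pi_1\pi_2)$ and $\pi/(\pi_1\pi_3)$ lie in $[1/2,2]$. Therefore
$$\Pr(\pi_3>4\pi_2)\le24t^2+o(1).$$
Since $|G|\le N$, we have $\Pr(\pi_3\ge1/(2N)\,|\,K)\ge1/2$. By Lemma 2(b), $P_2$ and $P_3$ are within $o(1)$ of being independent given $K$. It follows that
$$\Pr\big(\pi_2<1/(8N)\big)\le48t^2+o(1).\tag{19}$$

*4) Counting.* Whenever $A_2=1$, one of three things happens.

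- $\Pr(A_2=1|P_2K)<1/2$. Since $\min\{x,1-x\}\le h_b(x)/2$, (18) shows that this contributes at most $8t^2+o(1)$ to $\Pr(A_2=1)$.
- $\pi_2<1/(8N)$. By (19), this contributes at most $48t^2+o(1)$.
- Neither holds, and so $q\ge1/(16N)$. This contributes at most
$$\mathbb E\big[q\,\mathbb 1\{q\ge1/(16N)\}\big]\le16N\,\mathbb Eq^2\le64Nt^2+o(1).$$

In the limit, $t\le(56+64N)t^2\le120Nt^2$. ∎

**Remark 2.** It is noted after [1, Thm. 3] that the bound can be enlarged by adding a time-sharing variable and deleting the "don't care" inequalities. Neither change affects Thms. 1 and 2. A time-sharing variable is absorbed in $W$ in Lemma 1, and that lemma uses (3) only for lists containing the Rx's own private variable.

## Appendix A: Proof of Proposition 1

The expansion
$$\phi(1-y)=1-\frac1{\ln2}\sum_{n\ge1}\frac{y^n}{2n(2n-1)}$$
shows that $\phi$ is strictly increasing and concave, and that $y/2\le1-\phi(1-y)\le y$. This gives the stated concavity, monotonicity and quadratic bounds for $C$.

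The function $x\mapsto\phi(x^2)$ is convex [17]. Indeed, its derivative at $x=1/\cosh w$ is $w/(\ln2\,\sinh w)$, which increases with $x$. Since $\phi(0)=0$ and $h_b(q)=\phi(4q(1-q))$, we obtain
$$s^2h_b(q)\le\phi\big(4s^2q(1-q)\big)\le s\,h_b(q),\qquad0\le s\le1.\tag{20}$$
The middle term is the entropy of a $(1-q,q)$ mixture of two pure states with overlap $\sqrt{1-s^2}$.

*Inequality (5).* Fix a value of $Z$, and let $q$ be the conditional probability of $A_1=1$. For the BB84 link, the Bloch vector of $Y_0$ has squared length at most $q^2+(1-q)^2$. Its entropy is thus at least $\phi(2q(1-q))\ge h_b(q)/2$. Also $H(Y_0|S)\le1$. In the commutative case,
$$I(Z;Y_0|S)\le1-\tfrac12H(B|Z)-\tfrac12H(B\oplus A_1|Z)\le1-\tfrac12H(A_1|Z).$$

*Ex. 1.* In both cases $\epsilon^2h_b\le C\le\epsilon h_b$, which includes (7). Inequality (6) follows from $I(Z;Y_j|S)=I(A_j;Y_j|S)-I(A_j;Y_j|Z)$.

*Ex. 2.* It suffices to prove (8) for constant $Z$. Let $X_j$ have law $(p_x)$, and let $v_x$ be the four Bloch vectors. Distinct ones have inner product at most $1/\sqrt2<3/4$. If $q$ is either $\Pr(A_j=1)$ or $\Pr(D_j=1)$, then
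$$1-\Big|\sum_xp_xv_x\Big|^2=\sum_{x\ne x'}p_xp_{x'}(1-v_x\cdot v_{x'})\ge\tfrac12q(1-q).$$
By (20), $H(Y_j)\ge\frac18\max\{H(A_j),H(D_j)\}\ge\frac1{16}H(X_j)$.

A state with $a_j=0$ and a state with $a_j=1$ have parameter $s\le\sin(3\pi/8)<15/16$ in (20). Convexity of the Holevo information in the channel gives $I(A_j;Y_j)\le\frac{15}{16}H(A_j)$. As the states are pure,
$$H(X_j)-H(Y_j)=H(X_j|Y_j)\ge H(A_j|Y_j)\ge\tfrac1{16}H(A_j).$$
This proves (8).

Finally, the first coordinate of the Bloch vector is $\Pr(A_j=1)/\sqrt2$, so $H(Y_j)\le C(\Pr(A_j=1))$. Apply this to $H(Y_j|S)$, and (8) to $H(Y_j|Z)$, to obtain (6). ∎

## Appendix B: Proof of Proposition 2

Let $\mu_1,\mu_2,\mu_3$ be the laws of $-P_1,P_2,P_3$. Write $\mu^g$ for the translate of $\mu$ by $g$. The bijection $(u,v)\mapsto(u+v,v)$ maps $(P_2,P_3)$ to $(-P_1,P_3)$. Comparing both pairs with their product laws, and then exchanging the roles of $P_2$ and $P_3$, gives
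$$\mathbb E_{v\sim\mu_3}\|\mu_2^v-\mu_1\|\le2\delta,\qquad\mathbb E_{u\sim\mu_2}\|\mu_3^u-\mu_1\|\le2\delta.$$
Choose $v_0$ and $u_0$ at which these distances are at most $2\delta$. Then $\lambda=\mu_2^{-u_0}$ is within $4\delta$ of $\mu_3^{-v_0}$.

The function $\nu(g)=\|\lambda^g-\lambda\|$ is symmetric, subadditive and at most $1$. Its mean under $\mu_3^{-v_0}$ is at most $4\delta$, so its mean under $\lambda$ is at most $8\delta$.

Sum the inequality $\nu(g)\le\nu(x)+\nu(x-g)$ against the measure $\min\{\lambda(x),\lambda(x-g)\}$, whose mass is $1-\nu(g)$. This gives
$$\nu(g)(1-\nu(g))\le16\delta<2/9 .$$
So $\nu$ takes no value in $[1/3,2/3]$, and $\Lambda=\{g:\nu(g)<1/3\}$ is a subgroup. On $\Lambda$ we have $\nu\le24\delta$. By Markov's inequality, $\lambda$ gives mass at most $12\delta$ to the complement of $\Lambda$.

The average of $\lambda^g$ over $g\in\Lambda$ is therefore within $24\delta$ of $\lambda$, and within $12\delta$ of the uniform law on $\Lambda$. Translating by $u_0$ completes the proof. ∎

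## Appendix C: Proof of Proposition 3

**Code structure.** Write $1/t=p_1\cdots p_J$ as a product of primes, and let $G=\prod_i\mathcal F_{p_i}$. For $P_2$ uniform on $G$ and $A_2=\mathbb 1\{P_2=0\}$, put $c_i=I(P_2^i;Y_2|P_2^1,\dots,P_2^{i-1})$. These numbers sum to $C(t)$.

For each $i$, draw a uniform generator matrix over $\mathcal F_{p_i}$ of rate just below $c_i$. Rxs 2 and 3 both use it, with independent uniform shifts. Their messages select words $P_2^n,P_3^n\in G^n$. By linearity, $P_1^n=-P_2^n-P_3^n$ takes at most $2^{nC(t)}$ values. For each such value and each message of Rx 1, draw an independent uniform word $b^n$.

**Encoding.** The Tx sends the selected $b^n$, together with the indicators that $P_1$, $P_2$ and $P_3$ vanish at each position. These indicators form an element of $\Omega$.

**Decoding and error analysis.** Rx $j$ decodes its $J$ layers in order. The layers are independent, and the codewords within a layer are uniform and pairwise independent. Fact 1(a) therefore applies to each layer, with the earlier layers as side information and the later ones as noise. By the gentle measurement lemma [16], the $J$ measurements succeed in sequence with probability tending to one.

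Rx 1 decodes its message and $P_1^n$ jointly. In the non-commuting case, the states of two distinct candidates have expected squared overlap $2^{-n}$, so Fact 1(b) applies. In the commutative case, a wrong candidate agrees with the observation with probability $2^{-n}$. In both cases the expected error probability vanishes if $R_1+C(t)<1$.

Over the ensemble, each $P_j^n$ is uniform on $G^n$, so the cost concentrates at $t$. Some sequence of codes therefore has vanishing error probability and cost tending to $t$. ∎
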